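\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{bbm}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pair}[2]{\langle #1, #2 \rangle}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rX}{\mathsf{X}}
\newcommand{\rY}{\mathsf{Y}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\Li}{L}
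\DeclareMathOperator{\Pos}{Pos}
\numberwithin{equation}{section}

\title[Stable phase retrieval among all states]{Stable Phase Retrieval Versus Retrieval Among All States: an Asymptotically Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\'avez-Dom\'inguez and Isu proved that a super operator which is injective on the set $\mcl{P}_k$ of positive semidefinite operators of rank at most $k$ is Lipschitz stable on that set in the trace norm. We study when a good stability constant allows one of the two states to have arbitrary rank. Consider the positive trace preserving maps from $n\times n$ to $q\times q$ matrices that retain a fraction $1-\eps$ of every trace-norm distance in $\mcl{P}_k$. The infimum of the redundancy $q^2/(kn)$ over those that confuse a state of rank at most $j$ with some other state is
\[
\exp\Big(\Big(\frac{\pi}{\sqrt2}+o(1)\Big)\,\eps^{-1/2}\log\frac{k}{j\eps}\Big)
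\]
as $\eps\to0$, uniformly in $1\le j\le k$. The matching examples are quantum channels. For small $\eps$, and below any fixed power less than one of this threshold, retrieval among all states is Lipschitz stable with a constant at most logarithmic in the redundancy. The logarithm cannot be removed. The examples also show that the eigenvalue condition in the Hayden--Winter theorem on quantum identification cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction}

A quantum channel may have a large kernel and still determine its input, provided that the input is known to have low rank. There are two ways to use this knowledge. One can search for the input among the states of low rank, which form a nonconvex set. Or one can hope that no other state of any rank produces the same output, in which case a semidefinite program finds the input and the rank assumption is certified by the data. This paper asks when a very stable version of the first kind of retrieval implies the second.

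Our setting is that of Ch\'avez-Dom\'inguez and Isu \cite{CDI26}, who combine Phase Retrieval for channels (see also \cite{LHN26,HL26}) with Quantum Tomography under prior information \cite{HMW13}. A super operator $\Phi:\Li(\F^n)\to\Li(\F^q)$ is $\mcl{P}_k$-phase retrievable precisely when it is injective on the set $\mcl{P}_k$ of positive semidefinite operators of rank at most $k$. Three of their results concern us. There are $\mcl{P}_k$-phase retrievable channels with $q$ of order $\sqrt{kn}$ \cite[Thm. 6.7]{CDI26}. Some $\mcl{P}_k$-phase retrievable channels are not $\mcl{P}_{k+1}$-phase retrievable \cite[Thm. 6.9]{CDI26}. Finally, every $\mcl{P}_k$-phase retrievable super operator satisfies
\begin{equation}\label{eqn:stable}
\n{\Phi(\rho-\sigma)}_1\ge(1-\eps)\n{\rho-\sigma}_1\qquad\text{for all }\rho,\sigma\in\mcl{P}_k
\end{equation}
for some $\eps<1$ \cite[Thm. 7.9]{CDI26}. We call $\Phi$ \emph{$(k,\eps)$-stable} when \eqref{eqn:stable} holds. In view of the first result, we call $q^2/(kn)$ the \emph{redundancy} of $\Phi$. Our question is whether \eqref{eqn:stable} survives, with a worse constant, when the rank restriction on $\sigma$ is removed.

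For measurements, uniqueness among all states is known as strict completeness, and it is stronger than uniqueness among states of bounded rank \cite{CHST14,BDK16}. Two earlier results suggest that the distinction should disappear once $\eps$ is small. First, for the Frobenius norm, a restricted isometry property with a small absolute constant implies recovery by trace-norm minimization \cite{RFP10}, and therefore strict completeness \cite{KKD15}, in all dimensions. Second, Hayden and Winter \cite[Thms. 1 and 7]{HW12} showed that a $(1,\eps)$-stable channel distinguishes each pure state from all mixtures orthogonal to it, provided that $\eps$ is small and the nonzero eigenvalues of the outputs of pure states are all comparable. This is the closest earlier result that we know. They remark that it would be desirable to eliminate the eigenvalue condition, and the remark is repeated in \cite{Win12}.

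We show that no choice of $\eps>0$ and $k$ is enough by itself, and that the deciding quantity is the redundancy. The results below hold for real and complex scalars and for all $1\le j\le k$. We write $\ell=\log(k/(j\eps))$.

\begin{enumerate}[(a)]
\item\label{intro:a} Fix $0<\theta<\pi$ and let $\eps$ be small in terms of $\theta$. Let $\Phi$ be positive, trace preserving and $(k,\eps)$-stable, with redundancy at most $e^{\Lambda\ell}$ where $0\le\Lambda\le\theta/\sqrt{2\eps}$. Then
\[
\n{\rho-\sigma}_1\le C_\theta(1+\Lambda)\n{\Phi(\rho-\sigma)}_1
\]
for every state $\rho$ of rank at most $j$ and every state $\sigma$ (Theorem \ref{thm:lower}). We assume neither complete positivity nor any condition on eigenvalues.

\item Fix $\theta>\pi$ and let $\eps$ be small in terms of $\theta$. For all large $n$ there is a $(k,\eps)$-stable channel, with redundancy at most $e^{\theta\ell/\sqrt{2\eps}}$, that sends a state of rank $j$ and a state orthogonal to it to the same output. Moreover, the linear growth in $\Lambda$ in \eqref{intro:a} is necessary (Theorem \ref{thm:upper}).

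\item Together these give the threshold in the abstract (Theorem \ref{thm:threshold}). They also give, to leading order in the exponent as $\eps\to0$, the least output dimension of a $(k,\eps)$-stable channel that confuses a pure state with another state (Corollary \ref{cor:dimension}).

\item For small $\eps$ there are $(k,\eps)$-stable channels with $q\le\eps^{-13}\sqrt{kn}$, and all such channels retrieve states of rank at most $k$ among all states with an absolute Lipschitz constant (Corollary \ref{cor:compress}).

\item The theorem of Hayden and Winter is false without its eigenvalue condition (Corollary \ref{cor:HW}).
\end{enumerate}

The size of the threshold has a simple explanation, which we sketch for $j=1$. Suppose that $\Phi(xx^*)$ is an average of outputs $\Phi(yy^*)$ with $y\perp x$. Any $k$ of these are almost perfectly distinguishable from $\Phi(xx^*)$, so the eigenvalues of $\Phi(xx^*)$ must be smaller than theirs by a factor of about $k/\eps$. On the other hand, stability on the superpositions $x\pm y$ forces $\Phi(xx^*)$ and $\Phi(yy^*)$ to have almost the same spectrum. That spectrum is therefore almost invariant under a large dilation, which is the defining feature of the embezzling states of van Dam and Hayden \cite{vDH03}. It must spread over many scales, and the redundancy limits how many scales are available.

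\section{Notation and preliminaries}\label{sec:prelim}

We use the notation of \cite{CDI26,Wat18}. The field $\F$ is $\mathbb{R}$ or $\mathbb{C}$, and calligraphic letters such as $\mcl{X},\mcl{Y}$ denote finite dimensional Hilbert spaces over $\F$. The operators, positive semidefinite operators and states on $\mcl{X}$ form the sets $\Li(\mcl{X})$, $\Pos(\mcl{X})$ and $\D(\mcl{X})$. We put $\D_k=\mcl{P}_k\cap\D(\mcl{X})$. The maximally mixed state on $\mcl{X}$ is $\omega_{\mcl{X}}$, and $P_{\mcl{S}}$ is the orthogonal projection onto a subspace $\mcl{S}$. The trace and Frobenius norms are $\n{\cdot}_1$ and $\n{\cdot}_2$. Logarithms are natural.

A super operator $\Phi:\Li(\mcl{X})\to\Li(\mcl{Y})$ is \emph{positive} if it commutes with the adjoint and maps $\Pos(\mcl{X})$ into $\Pos(\mcl{Y})$. A \emph{channel} is completely positive and trace preserving. We always write $n=\dim\mcl{X}\ge2$ and $q=\dim\mcl{Y}$.

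\begin{definition}
A positive trace preserving super operator $\Phi$ is \emph{strictly $\mcl{P}_j$-phase retrievable} if $\Phi(\rho)=\Phi(\sigma)$ implies $\rho=\sigma$ whenever $\rho\in\mcl{P}_j$ and $\sigma\in\Pos(\mcl{X})$. We quantify this property by
\[
\gamma_j(\Phi)=\inf\Big\{\frac{\n{\Phi(\rho-\sigma)}_1}{\n{\rho-\sigma}_1}\;:\;\rho\in\D_j,\ \sigma\in\D(\mcl{X}),\ \rho\ne\sigma\Big\}.
\]
\end{definition}

The reduction to orthogonal pairs in \cite[Thm. 7.2]{CDI26} has the following one-sided form.

\begin{lemma}\label{lem:orthogonal}
If $\Phi$ is positive and trace preserving, then
\[
\gamma_j(\Phi)=\min\big\{\tfrac12\n{\Phi(\rho-\sigma)}_1:\rho\in\D_j,\ \sigma\in\D(\mcl{X}),\ \rho\sigma=0\big\},
\]
and $\Phi$ is strictly $\mcl{P}_j$-phase retrievable if and only if $\gamma_j(\Phi)>0$.
\end{lemma}

\begin{proof}
Let $\rho\in\D_j$ and $\sigma\in\D(\mcl{X})$ be distinct, with Jordan--Hahn decomposition $\rho-\sigma=P-Q$. The quadratic form of $\rho-\sigma$ is nonpositive on $\ker\rho$, so $\rank P\le j$. Dividing $P$ and $Q$ by their common trace gives an orthogonal pair of states with the same ratio. The minimum exists by compactness. The last assertion follows because operators with the same image under $\Phi$ have the same trace.
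\end{proof}

We will use three standard facts. Gaussian variables are centered, and circularly symmetric when $\F=\mathbb{C}$.

\begin{enumerate}[(F1)]
\item If a Hermitian matrix polynomial of degree at most two is positive semidefinite for every real $t$, then it equals $(A_0+tA_1)(A_0+tA_1)^*$ for some complex matrices $A_0,A_1$ \cite{Jak70,RR85}.
\item If a matrix $\Gamma$ has independent Gaussian entries of variance $1/p$, and $f$ is $K$-Lipschitz for the Frobenius norm, then $\PP(f(\Gamma)>\EE f(\Gamma)+t)\le\exp(-pt^2/(2K^2))$ for $t>0$ \cite[Ch. 5]{AS17}.
\item Let $d\le p$. With probability at least $3/4$, all singular values of a $p\times d$ matrix with independent Gaussian entries of variance $1/p$ lie within $C\sqrt{d/p}$ of $1$, where $C$ is an absolute constant \cite[Ch. 6]{AS17}, \cite[Ch. 4]{Ver18}.
\end{enumerate}

Finally, if $H$ is Hermitian then $H=|H|^{1/2}S|H|^{1/2}$ with $S$ unitary. H\"older's inequality therefore gives, for operators $K,K'$ defined on the range of $H$,
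\begin{equation}\label{eqn:perturb}
\n{KHK^*-K'HK'^*}_1\le\n{(K-K')|H|^{1/2}}_2\big(\n{K|H|^{1/2}}_2+\n{K'|H|^{1/2}}_2\big).
\end{equation}

\section{Stability among all states for super operators of small redundancy}\label{sec:lower}

We begin with what stability on pure states says about the spectra of the outputs.

\begin{lemma}\label{lem:spectra}
Let $0<\eps<1$ and let $\Phi$ be positive, trace preserving and $(1,\eps)$-stable. Let $x$ be a unit vector, and let $\nu_1\ge\dots\ge\nu_q$ be the eigenvalues of $\Phi(xx^*)$.
\begin{enumerate}[(a)]
\item If $y\perp x$ is a unit vector and $\mu_1\ge\dots\ge\mu_q$ are the eigenvalues of $\Phi(yy^*)$, then $\sum_a(\sqrt{\nu_a}-\sqrt{\mu_a})^2\le2\eps$.
\item The eigenvalues $\nu_a$ that exceed $2q/n$ have sum at most $2\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $y\perp x$ put $H=\frac12\Phi(xy^*+yx^*)$. The operator $xy^*+yx^*$ is the difference of the orthogonal pure states given by $(x\pm y)/\sqrt2$, so $\n{H}_1\ge1-\eps$. Applying (F1) to $\Phi((x+ty)(x+ty)^*)$ gives
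\[
\Phi(xx^*)=A_0A_0^*,\qquad\Phi(yy^*)=A_1A_1^*,\qquad 2H=A_0A_1^*+A_1A_0^*.
\]

(a) By the singular value inequality for products, $1-\eps\le\n{A_0A_1^*}_1\le\sum_a\sqrt{\nu_a\mu_a}$. This is the claim, since both spectra sum to one.

(b) Let $Q$ be the spectral projection of $\Phi(xx^*)$ for the eigenvalues above $2q/n$. Then $q\rank Q<n/2\le n-1$. The map $y\mapsto\Phi(xy^*+yx^*)Q$ is real-linear from $x^\perp$ into a copy of $\F^{q\rank Q}$, so it vanishes at some unit vector $y$. For this $y$ we have $H=(\one-Q)H(\one-Q)$, and hence
\[
1-\eps\le\n{(\one-Q)A_0}_2\n{A_1}_2=\big(1-\Tr(Q\Phi(xx^*))\big)^{1/2}.\qedhere
\]
\end{proof}

To compare a mixture with its components, we use the distribution of Nussbaum and Szko{\l}a \cite{NS09}. Let $\alpha=\sum_a\lambda_au_au_a^*$ and $\beta_i=\sum_b\mu_{ib}v_{ib}v_{ib}^*$ be states on $\mcl{Y}$, written in orthonormal eigenbases, and let $(p_i)$ be a probability vector. Choose a triple $(a,i,b)$ with probability
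\[
p_i\,\mu_{ib}\,|\pair{u_a}{v_{ib}}|^2,
\]
and put $\rX=-\log\lambda_a\in[0,\infty]$ and $\rY=-\log\mu_{ib}\in[0,\infty)$. We call $(\rX,\rY)$ the \emph{coupling} of $\alpha$ with the ensemble $(p_i,\beta_i)$. The law of $(i,b)$ is $p_i\mu_{ib}$, and the law of $a$ is $\pair{u_a}{\sum_ip_i\beta_iu_a}$.

For the next three lemmas, let $1\le j\le k$ and $0<\eps<1$, and let $\Phi$ be positive, trace preserving and $(k,\eps)$-stable. Put $\gamma=\gamma_j(\Phi)$ and fix a minimizing pair $\rho,\sigma$ from Lemma \ref{lem:orthogonal}. Write $\sigma=\sum_ip_iy_iy_i^*$ with $p_i>0$ and $y_i$ orthonormal. Set
\[
\alpha=\Phi(\rho),\qquad\beta_i=\Phi(y_iy_i^*),
\]
and let $(\rX,\rY)$ be the corresponding coupling. Since $\frac12\n{\alpha-\Phi(\sigma)}_1=\gamma$, the law of $a$ is within total variation distance $\gamma$ of $(\lambda_a)$.

\begin{lemma}\label{lem:gap}
For every $s\in\mathbb{R}$,
\[
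\PP(\rX-\rY\le\log k+s)\le2\eps e^s+4(\eps+\gamma).
\]
\end{lemma}

\begin{proof}
Draw $i_1,\dots,i_k$ independently from $(p_i)$, and let $\tau=\frac1k\sum_my_{i_m}y_{i_m}^*$. Then $\tau\in\D_k$ and $\rho\tau=0$. Let $T$ be the projection onto the range of the positive part of $\Phi(\tau)-\alpha$. Stability gives
\[
\Tr(\alpha T)+\Tr\big(\Phi(\tau)(\one-T)\big)\le\eps.
\]
We pass to the Hoeffding projection \cite{Hoe48} of $T$, which is a symmetric function of $i_1,\dots,i_k$. Put
\[
\overline T=\EE T,\qquad T_i=\EE[T\mid i_1=i],\qquad U_i=T_i-\overline T.
\]
Taking expectations and using symmetry, we obtain
\begin{equation}\label{eqn:errors}
\Tr(\alpha\overline T)+\sum_ip_i\Tr\big(\beta_i(\one-T_i)\big)\le\eps.
\end{equation}

The random matrices $U_{i_m}\sqrt\alpha$ are independent and centered, so they are mutually orthogonal for the inner product $\EE\Tr(A^*B)$. They are also orthogonal to $(T-\sum_mU_{i_m})\sqrt\alpha$, whose conditional expectation given any single $i_m$ is the constant $\overline T\sqrt\alpha$. By the Pythagorean theorem,
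\begin{equation}\label{eqn:first}
k\sum_ip_i\Tr(\alpha U_i^2)\le\EE\Tr(\alpha T^2)=\Tr(\alpha\overline T)\le\eps.
\end{equation}
Next, $(\one-U_i)^2\le2(\one-T_i)^2+2\overline T^2\le2(\one-T_i)+2\overline T$. We also have $\Tr(\Phi(\sigma)\overline T)\le\Tr(\alpha\overline T)+\gamma$. Thus \eqref{eqn:errors} gives
\begin{equation}\label{eqn:second}
\sum_ip_i\Tr\big(\beta_i(\one-U_i)^2\big)\le2(\eps+\gamma).
\end{equation}

The event in the statement is $\{\mu_{ib}\le ke^s\lambda_a\}$. On this event,
\[
\mu_{ib}|\pair{u_a}{v_{ib}}|^2\le2ke^s\lambda_a|\pair{u_a}{U_iv_{ib}}|^2+2\mu_{ib}|\pair{u_a}{(\one-U_i)v_{ib}}|^2.
\]
Multiply by $p_i$, sum the right side over all triples, and apply \eqref{eqn:first} and \eqref{eqn:second}.
\end{proof}

The next lemma is where the dimensions enter.

\begin{lemma}\label{lem:window}
Let $t_0=\max\{0,\log(n/(2q))\}$. Then
\[
\PP\big(t_0\le\rY\le\log(q/k)\big)\ge1-9\sqrt\eps-5\gamma.
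\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:spectra}(b), applied to each $y_i$, gives $\PP(\rY<t_0)\le2\eps$. Let $s=\frac12\log(1/\eps)$. The eigenvalues of $\alpha$ below $e^{-s}/q$ have sum at most $e^{-s}$, so $\PP(\rX>\log q+s)\le\sqrt\eps+\gamma$. If $\rY>\log(q/k)$ and $\rX\le\log q+s$, then $\rX-\rY\le\log k+s$. By Lemma \ref{lem:gap}, this has probability at most $2\sqrt\eps+4(\eps+\gamma)$. Adding the three bounds finishes the proof.
\end{proof}

We now show that the law of $\rY$ is almost invariant under translation by $\ell$ when $\gamma$ is small.

\begin{lemma}\label{lem:shift}
Let $\ell=\log(k/(j\eps))$. If $g:\mathbb{R}\to[-B,B]$ is nondecreasing and $1$-Lipschitz, then
\[
\EE\big[g(\rY+\ell)-g(\rY)\big]\le2\sqrt{2\eps}\,\big(\EE g(\rY)^2\big)^{1/2}+4+10B(\eps+\gamma).
\]
\end{lemma}

\begin{proof}
Set $g(\infty)=\sup g$ and $h=\sum_a\lambda_a\,g(-\log\lambda_a-\log j)$.

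\emph{Step 1.} Let $\mathsf{Z}=\rY+\ell-(\rX-\log j)$. Lemma \ref{lem:gap} with $s=\log(1/\eps)-t$ gives $\PP(\mathsf{Z}\ge t)\le2e^{-t}+4(\eps+\gamma)$. Therefore
\[
\EE\big[g(\rY+\ell)-g(\rX-\log j)\big]\le\EE\min\{\mathsf{Z}_+,2B\}=\int_0^{2B}\PP(\mathsf{Z}\ge t)\,dt\le2+8B(\eps+\gamma).
\]
The total variation bound gives $\EE g(\rX-\log j)\le h+2B\gamma$. Hence
\begin{equation}\label{eqn:step1}
\EE g(\rY+\ell)\le h+2+8B\eps+10B\gamma.
\end{equation}

\emph{Step 2.} Write $\rho=\sum_ip_i'x_ix_i^*$, with at most $j$ terms, $p_i'>0$ and $x_i$ orthonormal. Let $(\rX',\rY')$ be the coupling of $\alpha$ with the ensemble $(p_i',\alpha_i)$, where $\alpha_i=\Phi(x_ix_i^*)$. This ensemble has average $\alpha$, so $h=\EE g(\rX'-\log j)$. Take $\alpha^{-1}$ on the range of $\alpha$. From $p_i'\alpha_i\le\alpha$ we get $p_i'\alpha_i^{1/2}\alpha^{-1}\alpha_i^{1/2}\le\one$, and so
\[
\EE e^{\rX'-\rY'}=\sum_ip_i'\Tr(\alpha_i^2\alpha^{-1})\le\sum_i\Tr\alpha_i\le j.
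\]
Since $t_+\le e^t$, it follows that $h\le\EE g(\rY')+\EE(\rX'-\log j-\rY')_+\le\EE g(\rY')+1$. Thus for some $x$ among the $x_i$, the eigenvalues $\nu_1\ge\dots\ge\nu_q$ of $\Phi(xx^*)$ satisfy
\begin{equation}\label{eqn:step2}
h\le\sum_b\nu_b\,g(-\log\nu_b)+1.
\end{equation}

\emph{Step 3.} Fix $i$, list the eigenvalues $\mu_b=\mu_{ib}$ of $\beta_i$ in decreasing order, and put $g_b=g(-\log\mu_b)$. The quantity $\nu_b(g(-\log\nu_b)-g_b)$ is nonpositive unless $0<\nu_b<\mu_b$. In that case it is at most $\nu_b\log(\mu_b/\nu_b)\le\mu_b$. Hence
\[
\sum_b\nu_b\,g(-\log\nu_b)\le\sum_b\nu_bg_b+1.
\]
Now write $\nu_b=\mu_b+2\sqrt{\mu_b}(\sqrt{\nu_b}-\sqrt{\mu_b})+(\sqrt{\nu_b}-\sqrt{\mu_b})^2$. Since $x\perp y_i$, Lemma \ref{lem:spectra}(a) and the Cauchy--Schwarz inequality give
\[
\sum_b\nu_bg_b\le\sum_b\mu_bg_b+2\sqrt{2\eps}\Big(\sum_b\mu_bg_b^2\Big)^{1/2}+2B\eps.
\]
Averaging over $i$ and using the concavity of the square root, we obtain
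\[
\sum_b\nu_b\,g(-\log\nu_b)\le\EE g(\rY)+2\sqrt{2\eps}\,\big(\EE g(\rY)^2\big)^{1/2}+2B\eps+1.
\]
Combine this with \eqref{eqn:step1} and \eqref{eqn:step2}.
\end{proof}

We can now prove the main result of this section. The test function is a tangent, as in the classical proof of Wirtinger's inequality, and this is the source of the constant $\pi$.

\begin{theorem}\label{thm:lower}
For every $\theta\in(0,\pi)$ there are $\eps_\theta,c_\theta>0$ with the following property. Let $1\le j\le k$, $0<\eps\le\eps_\theta$ and $0\le\Lambda\le\theta/\sqrt{2\eps}$. If $\Phi:\Li(\F^n)\to\Li(\F^q)$ is positive, trace preserving and $(k,\eps)$-stable, and
\[
\min\Big\{\frac{q^2}{kn},\frac qk\Big\}\le\Big(\frac{k}{j\eps}\Big)^{\Lambda},
\]
then $\gamma_j(\Phi)\ge c_\theta/(1+\Lambda)$. In particular, $\Phi$ is strictly $\mcl{P}_j$-phase retrievable.
\end{theorem}

\begin{proof}
We keep the notation above. Put $\theta'=(\theta+\pi)/2$ and $\kappa=\cos^2(\theta'/2)$. Let $N=\Lambda+N_0$, where $N_0\ge2$ will depend only on $\theta$. We may assume $\eps\le1/2$, so that $\ell\ge\log2$. The hypothesis gives
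\[
\log(q/k)-t_0=\log\min\{q/k,\,2q^2/(kn)\}\le(\Lambda+1)\ell.
\]
By Lemma \ref{lem:window}, both $\rY$ and $\rY+\ell$ lie in $I=[t_0,t_0+N\ell]$ outside an event of probability at most $9\sqrt\eps+5\gamma$.

Let $\varphi:\mathbb{R}\to\mathbb{R}$ be the continuous function that increases linearly from $-\theta'/2$ to $\theta'/2$ on $I$ and is constant on each side of $I$. Define
\[
g=\frac{\kappa N\ell}{\theta'}\tan\varphi,\qquad w=\EE\sec^2\varphi(\rY)\ge1.
\]
Inside $I$ we have $g'=\kappa\sec^2\varphi\le1$. Also $|g|\le N\ell\sin(\theta')/(2\theta')\le N\ell/2$. Thus Lemma \ref{lem:shift} applies with $B=N\ell/2$. Since $\EE\tan^2\varphi(\rY)=w-1$ and $2\sqrt{w-1}\le w$, it gives
\begin{equation}\label{eqn:above}
\EE\big[g(\rY+\ell)-g(\rY)\big]\le\kappa\ell w\,\frac{N\sqrt{2\eps}}{\theta'}+4+5N\ell(\eps+\gamma).
\end{equation}

For a lower bound, note that $\sec^2$ is Lipschitz on $[-\theta'/2,\theta'/2]$, and that $\varphi$ varies by at most $\theta'/N$ on an interval of length $\ell$. So when $\rY,\rY+\ell\in I$,
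\[
g(\rY+\ell)-g(\rY)\ge\kappa\ell\big(\sec^2\varphi(\rY)-C/N\big),
\]
where $C$ depends only on $\theta$. On the exceptional event the left side is nonnegative, while $\kappa\ell\sec^2\varphi(\rY)\le\ell$. Hence
\[
\EE\big[g(\rY+\ell)-g(\rY)\big]\ge\kappa\ell(w-C/N)-\ell(9\sqrt\eps+5\gamma).
\]
Compare this with \eqref{eqn:above} and divide by $\kappa\ell$. For some $C_1$ that depends only on $\theta$, and not on $N_0$,
\begin{equation}\label{eqn:final}
w\Big(1-\frac{N\sqrt{2\eps}}{\theta'}\Big)\le C_1\Big(\frac1N+\sqrt\eps+\frac1\ell+N\eps+N\gamma\Big).
\end{equation}

Let $c=(1-\theta/\theta')/4$, and fix $N_0\ge2$ with $C_1/N_0\le c$. We have $N\sqrt{2\eps}\le\theta+N_0\sqrt{2\eps}$ and $\ell\ge\log(1/\eps)$. So for $\eps$ small in terms of $\theta$, the left side of \eqref{eqn:final} is at least $3c$, and $C_1(\sqrt\eps+1/\ell+N\eps)\le c$. It follows that $C_1N\gamma\ge c$. Since $N\le N_0(1+\Lambda)$, the theorem holds with $c_\theta=c/(C_1N_0)$.
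\end{proof}

\section{Compression with a prescribed environment}\label{sec:compression}

To match Theorem \ref{thm:lower} in terms of the redundancy, we need channels that compress to dimension of order $\sqrt{kn}$. It is well known that random channels do this. See \cite{Win04} for pure states, \cite{HMS10} for a fixed pair of low rank states, and \cite{HP20} for the decoding of small subspaces. We need a version that is uniform over $\mcl{P}_k$, loses no logarithm of $k$ or $n$, and lets us choose the dimension of the environment. We therefore give a proof.

\begin{lemma}\label{lem:compress}
There is an absolute constant $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $m,d,r,p$ be positive integers with
\[
mr\le\delta^6p\qquad\text{and}\qquad d\le\delta^6pr.
\]
Write $\omega=\omega_{\F^r}$. Then there is a linear map $G:\F^d\otimes\F^r\to\F^p$ such that:
\begin{enumerate}[(a)]
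\item The map $X\mapsto G(X\otimes\omega)G^*$ is trace preserving.
\item For every $\tau\in\Pos(\F^d)$ with $\rank\tau\le m$ and $\Tr\tau\le1$, there is an isometry $J:\range(\tau)\otimes\F^r\to\F^p$ with $\n{(G-J)(\tau\otimes\omega)^{1/2}}_2\le4\sqrt\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma:\F^d\otimes\F^r\to\F^p$ have independent Gaussian entries of variance $1/p$. Define $W:\F^d\to\Li(\F^r,\F^p)$ by $Wx=r^{-1/2}\Gamma(x\otimes\one)$. This is a $pr\times d$ Gaussian matrix with entries of variance $1/(pr)$. If $\delta_0$ is small, (F3) shows that with probability at least $3/4$,
\begin{equation}\label{eqn:W}
(1-\delta)\one\le|W|\le(1+\delta)\one.
\end{equation}

\emph{Step 1: all small subspaces.} For $s\le\min\{m,d\}$ and an isometry $V:\F^s\to\F^d$, put
\[
\Gamma_V=\Gamma(V\otimes\one),\qquad f_V=(sr)^{-1/2}\n{\,|\Gamma_V|-\one}_2.
\]
The matrix $\Gamma_V$ is a $p\times sr$ Gaussian matrix with entries of variance $1/p$. The norm in the definition of $f_V$ is the Frobenius distance from $\Gamma_V$ to the set of isometries, so $f_V$ is an $(sr)^{-1/2}$-Lipschitz function of $\Gamma_V$. Moreover,
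\[
\EE f_V^2\le\frac{\EE\n{\Gamma_V^*\Gamma_V-\one}_2^2}{sr}\le\frac{sr+1}{p}\le2\delta^6\le\delta^4.
\]
By (F2), $\PP(f_V>2\delta^2)\le\exp(-\delta^4psr/2)\le\exp(-sd/(2\delta^2))$.

The set of isometries $\F^s\to\F^d$ has a $\delta^2$-net in the operator norm with at most $(3/\delta^2)^{2sd}$ elements. If $\delta_0$ is small, then
\[
\sum_{s\ge1}(3/\delta^2)^{2sd}\exp\big(-sd/(2\delta^2)\big)\le1/4.
\]
We may therefore fix $\Gamma$ so that \eqref{eqn:W} holds and $f_V\le2\delta^2$ on all these nets. If $V'$ is within $\delta^2$ of $V$, then $\n{\Gamma_V-\Gamma_{V'}}_2=\sqrt r\,\n{W(V-V')}_2\le2\delta^2\sqrt{sr}$. Hence $f_V\le4\delta^2$ for every $V$.

The function $t\mapsto\frac12\log(t^2+\delta^2)$ is $\frac1{2\delta}$-Lipschitz and is positive at $1$. Summing it over the singular values of $\Gamma_V$, we obtain
\begin{equation}\label{eqn:logdet}
\tfrac12\log\det(\Gamma_V^*\Gamma_V+\delta^2\one)\ge-\frac{sr f_V}{2\delta}\ge-2\delta sr
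\end{equation}
for every $s\le\min\{m,d\}$ and every isometry $V:\F^s\to\F^d$.

\emph{Step 2: arbitrary weights.} By scaling, it suffices to prove (b) when $\Tr\tau=1$. Let $\tau_1\ge\dots\ge\tau_s>0$ be the nonzero eigenvalues of $\tau$, and put $\tau_{s+1}=0$. Let $V$ have the corresponding eigenvectors as columns, and let $T=\diag(\tau_1,\dots,\tau_s)\otimes\omega$. Take the QR decomposition
\[
\begin{pmatrix}\Gamma_V\\ \delta\one\end{pmatrix}=QR,
\]
where $Q$ is an isometry and $R$ is upper triangular with positive diagonal entries $R_{ii}$. For $a\le s$, apply \eqref{eqn:logdet} to the first $a$ columns of $V$. The determinant there is a leading principal minor of $R^*R$, so $\sum_{i\le ar}\log R_{ii}\ge-2\delta ar$. Since $t\ge1+\log t$, we get $\sum_{i\le ar}R_{ii}\ge(1-2\delta)ar$. Summation by parts gives
\[
\Tr(RT)=\sum_{a=1}^s\frac{\tau_a-\tau_{a+1}}{r}\sum_{i\le ar}R_{ii}\ge1-2\delta.
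\]
Consequently $\n{\Gamma_VT}_1\ge\n{RT}_1-\delta\ge1-3\delta$.

Since $sr\le p$, there is an isometry $J_0$ with $\Gamma_VT=J_0|\Gamma_VT|$. We have $\n{\Gamma_VT^{1/2}}_2=\n{W\tau^{1/2}}_2\le1+\delta$. So $J=J_0(V^*\otimes\one)$ satisfies
\[
\n{(\Gamma-J)(\tau\otimes\omega)^{1/2}}_2^2=\n{(\Gamma_V-J_0)T^{1/2}}_2^2\le(1+\delta)^2+1-2(1-3\delta)\le9\delta.
\]

\emph{Step 3: normalization.} Put $G=\Gamma(|W|^{-1}\otimes\one)$. Since $W|W|^{-1}$ is an isometry, (a) holds. By \eqref{eqn:W},
\[
\n{(G-\Gamma)(\tau\otimes\omega)^{1/2}}_2=\n{(W|W|^{-1}-W)\tau^{1/2}}_2\le\delta.
\]
The triangle inequality now gives (b).
\end{proof}

\section{Existence of stable quantum channels that are not strictly phase retrievable}\label{sec:upper}

Our channels act on a ladder of output spaces whose dimensions grow geometrically. One input subspace is moved down a rung relative to the others. When the amplitudes vary slowly along the ladder, the environment can barely detect this move. The same device is used in embezzlement and in coherent state exchange \cite{vDH03,LTW13}.

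Neighboring rungs overlap slightly. The following lemma shows that the resulting loss is linear in the overlap. A square-root loss would not give the sharp exponent.

\begin{lemma}\label{lem:pinch}
Let $H_1,\dots,H_N$ be Hermitian operators and let $\Pi_1,\dots,\Pi_N$ be mutually orthogonal projections. Then
\[
\Big\|\sum_tH_t\Big\|_1\ge\sum_t\Big(\n{H_t}_1-4\Tr\big(|H_t|(\one-\Pi_t)\big)\Big).
\]
\end{lemma}

\begin{proof}
Put $e_t=\Tr(|H_t|(\one-\Pi_t))$. Fix an orthonormal eigenbasis of $H_t$. Let $S$ act on it by the signs of the eigenvalues, with sign $+1$ on the kernel. For a basis vector $v$ with $Sv=\pm v$, put $z=(\one-\Pi_t)v$. Then
\[
\pm\pair{\Pi_tv}{S\Pi_tv}=1-2\n{z}^2\pm\pair{z}{Sz}\ge1-3\n{z}^2.
\]
Summing against the absolute values of the eigenvalues gives
\[
\n{\Pi_tH_t\Pi_t}_1\ge\Tr(S\Pi_tH_t\Pi_t)\ge\n{H_t}_1-3e_t.
\]
We also have $\sum_{u\ne t}\n{\Pi_uH_t\Pi_u}_1\le\sum_{u\ne t}\Tr(\Pi_u|H_t|)\le e_t$. The lemma follows from these two bounds, the pinching inequality $\n{H}_1\ge\sum_u\n{\Pi_uH\Pi_u}_1$ for $H=\sum_tH_t$, and the triangle inequality.
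\end{proof}

\begin{proposition}\label{prop:ladder}
There is an absolute constant $M_0$ with the following property. Let $1\le j\le k$, $N\ge1$, $M\ge M_0$ and $n\ge2j^2kM^N$ be integers. Let $a,b\in\mathbb{R}^N$ be unit vectors with nonnegative entries, and set $a_0=b_{N+1}=0$. Then there is a channel $\Phi:\Li(\F^n)\to\Li(\F^q)$ such that:
\begin{enumerate}[(a)]
\item $q^2/(kn)\le36(N+1)^2M^{N+24}$.
\item There are orthogonal states $\rho,\sigma$ with $\rank\rho=j$ and $\n{\Phi(\rho-\sigma)}_1=\sum_{t=0}^N|a_t^2-b_{t+1}^2|$.
\item For every Hermitian $\Delta$ of rank at most $2k$,
\[
\n{\Phi(\Delta)}_1\ge\Big(\pair{a}{b}-\frac{16k}{jM}\Big)\n{\Delta}_1.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Take $M_0\ge36$ with $M_0^{-2}\le\delta_0$. Decompose
\[
\mcl{X}=\F^n=\mcl{U}\oplus\mcl{V}\oplus\mcl{Z},\qquad\dim\mcl{U}=j,\quad\dim\mcl{V}=jM.
\]
Let $r_0$ be the least multiple of $j$ that is at least $\sqrt{n/(kM^N)}$. The assumption on $n$ gives $r_0\le2\sqrt{n/(kM^N)}$. For $0\le t\le N$, let $\mcl{E}_t$ have dimension $r_t=r_0M^t$, and write $\omega_t=\omega_{\mcl{E}_t}$. Let $\mcl{W}_1,\dots,\mcl{W}_N$ have dimension $p=2kM^{12}r_N$. The output space is
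\[
\mcl{Y}=\bigoplus_{t=0}^N(\mcl{V}\otimes\mcl{E}_t)\ \oplus\ \bigoplus_{t=1}^N\mcl{W}_t.
\]

For each $1\le t\le N$ we need two maps. First, $2kr_t\le M^{-12}p$ and $\dim\mcl{Z}\le n\le kr_0r_N\le M^{-12}pr_t$. So Lemma \ref{lem:compress}, with $m=2k$ and $\delta=M^{-2}$, provides a map $G_t:\mcl{Z}\otimes\mcl{E}_t\to\mcl{W}_t$.

Second, let $\mcl{E}_t'$ have dimension $r_{t-1}/j$, and choose identifications $\mcl{E}_t\cong\mcl{V}\otimes\mcl{E}_t'$ and $\mcl{E}_{t-1}\cong\mcl{U}\otimes\mcl{E}_t'$. The swap $u\otimes v\otimes e\mapsto v\otimes u\otimes e$ is then a unitary $F_t:\mcl{U}\otimes\mcl{E}_t\to\mcl{V}\otimes\mcl{E}_{t-1}$. It satisfies
\begin{equation}\label{eqn:swap}
\Tr_{\mcl{E}_{t-1}}\big(F_t(X\otimes\omega_t)F_t^*\big)=\Tr(X)\,\omega_{\mcl{V}}\qquad\text{for all }X\in\Li(\mcl{U}).
\end{equation}

Define $K_t:\mcl{X}\otimes\mcl{E}_t\to\mcl{Y}$ on the three summands by
\[
b_tF_t:\mcl{U}\otimes\mcl{E}_t\to\mcl{V}\otimes\mcl{E}_{t-1},\qquad
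a_t\one:\mcl{V}\otimes\mcl{E}_t\to\mcl{V}\otimes\mcl{E}_t,\qquad
a_tG_t:\mcl{Z}\otimes\mcl{E}_t\to\mcl{W}_t,
\]
and put
\[
\Phi(X)=\sum_{t=1}^NK_t(X\otimes\omega_t)K_t^*.
\]
This map is completely positive. The three pieces of $K_t$ have orthogonal ranges, so the $t$-th term has trace $b_t^2\Tr(P_{\mcl{U}}X)+a_t^2\Tr((\one-P_{\mcl{U}})X)$. Hence $\Phi$ is a channel.

\smallskip
(a) We have
\[
q\le(N+1)(jMr_N+p)\le3(N+1)kM^{12}r_N\le6(N+1)M^{12}\sqrt{knM^N}.
\]

(b) Take $\rho=\omega_{\mcl{U}}$ and $\sigma=\omega_{\mcl{V}}$. The formula follows from
\[
\Phi(\rho)=\sum_{t=1}^Nb_t^2\,\omega_{\mcl{V}\otimes\mcl{E}_{t-1}},\qquad\Phi(\sigma)=\sum_{t=1}^Na_t^2\,\omega_{\mcl{V}\otimes\mcl{E}_t}.
\]

(c) Assume $\n{\Delta}_1=1$. Let $\mcl{V}_0$ and $\mcl{Z}_0$ be the projections of $\range(\Delta)$ onto $\mcl{V}$ and $\mcl{Z}$. Both have dimension at most $2k$, and $\Delta$ is supported on $\mcl{S}=\mcl{U}\oplus\mcl{V}_0\oplus\mcl{Z}_0$.

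We first replace the maps $G_t$ by isometries. The operator $\tau=P_{\mcl{Z}}|\Delta|P_{\mcl{Z}}$ has range $\mcl{Z}_0$ and trace at most one. Let $J_t:\mcl{Z}_0\otimes\mcl{E}_t\to\mcl{W}_t$ be the isometry that Lemma \ref{lem:compress}(b) provides for $\tau$. Define $K_t'$ on $\mcl{S}\otimes\mcl{E}_t$ like $K_t$, with $J_t$ in place of $G_t$. Put
\[
H_t=K_t'(\Delta\otimes\omega_t)K_t'^*,\qquad A_t=(|\Delta|\otimes\omega_t)^{1/2}.
\]
Then $\n{(K_t-K_t')A_t}_2\le4a_t/M$, and $\sum_t\n{K_tA_t}_2^2=\sum_t\n{K_t'A_t}_2^2=1$. By \eqref{eqn:perturb} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eqn:replace}
\Big\|\Phi(\Delta)-\sum_tH_t\Big\|_1\le\frac8M\le\frac{8k}{jM}.
\end{equation}

Next we estimate the terms $H_t$. Let $C_t=b_tP_{\mcl{U}}+a_t(\one-P_{\mcl{U}})$ and $\Delta_t=C_t\Delta C_t$. Then $K_t'=I_t(C_t\otimes\one)$, where $I_t=F_t\oplus\one\oplus J_t$ is an isometry from $\mcl{S}\otimes\mcl{E}_t$ into $\mcl{Y}$. Thus $|H_t|=I_t(|\Delta_t|\otimes\omega_t)I_t^*$ and $\n{H_t}_1=\n{\Delta_t}_1$. With $c=\pair{a}{b}\in[0,1]$ and the unitary $S=2P_{\mcl{U}}-\one$, we have
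\[
\sum_t\Delta_t=\frac{1+c}2\,\Delta+\frac{1-c}2\,S\Delta S.
\]
It follows that
\begin{equation}\label{eqn:dephase}
c\le\sum_t\n{\Delta_t}_1\le\sum_t\Tr(C_t|\Delta|C_t)=1.
\end{equation}

Finally we control the overlaps. Let $\Pi_t$ be the projection onto
\[
\big((\mcl{V}\ominus\mcl{V}_0)\otimes\mcl{E}_{t-1}\big)\oplus(\mcl{V}_0\otimes\mcl{E}_t)\oplus\mcl{W}_t.
\]
These projections are mutually orthogonal, and $(\one-\Pi_t)I_t=(P_{\mcl{V}_0}\otimes\one)F_t(P_{\mcl{U}}\otimes\one)$. By \eqref{eqn:swap},
\[
\Tr\big(|H_t|(\one-\Pi_t)\big)=\frac{\dim\mcl{V}_0}{jM}\Tr(P_{\mcl{U}}|\Delta_t|)\le\frac{2k}{jM}\n{\Delta_t}_1.
\]
Lemma \ref{lem:pinch} and \eqref{eqn:dephase} now give $\n{\sum_tH_t}_1\ge c-8k/(jM)$. Together with \eqref{eqn:replace}, this proves (c).
\end{proof}

It remains to choose the amplitudes. For an exact collision we use the sine profile familiar from optimal quantum clocks \cite{BDM99}. For an approximate collision a constant profile suffices.

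\begin{theorem}\label{thm:upper}
In both parts below, $1\le j\le k$ are arbitrary and $n$ is any integer that is large enough in terms of the other parameters.
\begin{enumerate}[(a)]
\item For every $\theta>\pi$ there is $\eps_\theta>0$, depending only on $\theta$, such that the following holds for $0<\eps\le\eps_\theta$. There is a $(k,\eps)$-stable channel $\Phi:\Li(\F^n)\to\Li(\F^q)$ with
\[
\frac{q^2}{kn}\le\Big(\frac{k}{j\eps}\Big)^{\theta/\sqrt{2\eps}}
\]
and with $\Phi(\rho)=\Phi(\sigma)$ for some orthogonal states $\rho,\sigma$ such that $\rank\rho=j$.

\item There is an absolute constant $\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $\Lambda\ge108$, there is a $(k,\eps)$-stable channel $\Phi:\Li(\F^n)\to\Li(\F^q)$ with
\[
\frac{q^2}{kn}\le\Big(\frac{k}{j\eps}\Big)^{\Lambda}\qquad\text{and}\qquad\gamma_j(\Phi)\le\frac8\Lambda.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $\ell=\log(k/(j\eps))\ge\log(1/\eps)$. A difference of two elements of $\mcl{P}_k$ has rank at most $2k$, so Proposition \ref{prop:ladder}(c) gives stability.

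(a) Put
\begin{equation}\label{eqn:parameters}
\eta=\frac{\eps}{\log(1/\eps)},\qquad M=\Big\lceil\frac{16k}{j\eta}\Big\rceil,\qquad N=\Big\lceil\frac{\pi}{\sqrt{2(\eps-\eta)}}\Big\rceil.
\end{equation}
For $1\le t\le N$ let
\[
a_t=\sqrt{\tfrac2N}\,\sin\frac{\pi t}{N},\qquad b_t=\sqrt{\tfrac2N}\,\sin\frac{\pi(t-1)}{N}.
\]
These are unit vectors with nonnegative entries, and $a_t=b_{t+1}$ for $0\le t\le N$. So the channel of Proposition \ref{prop:ladder} has $\Phi(\rho)=\Phi(\sigma)$. The identity $a_{t-1}+a_{t+1}=2\cos(\pi/N)a_t$, valid for $1\le t<N$, gives
\[
\pair{a}{b}=\cos\frac\pi N\ge1-\frac{\pi^2}{2N^2}\ge1-\eps+\eta.
\]
Since $16k/(jM)\le\eta$, the channel is $(k,\eps)$-stable.

As $\eps\to0$ we have $N=(1+o(1))\pi/\sqrt{2\eps}$ and $\log M\le\ell+\log(17\log(1/\eps))=(1+o(1))\ell$, uniformly in $j$ and $k$. Proposition \ref{prop:ladder}(a) therefore gives
\[
\log\frac{q^2}{kn}\le(1+o(1))\frac{\pi\ell}{\sqrt{2\eps}}.
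\]

(b) Put $M=\lceil16k/(j\eps)\rceil$, $N=\lfloor(\Lambda-50)/4\rfloor$ and $a_t=b_t=N^{-1/2}$. Then $N\ge\Lambda/8$, and $M_0\le M\le e^{2\ell}$ if $\eps_0$ is small. Since $\pair{a}{b}=1$, the channel is $(k,\eps)$-stable. Proposition \ref{prop:ladder}(b) gives $\gamma_j(\Phi)\le1/N\le8/\Lambda$. The redundancy is at most
\[
36(N+1)^2M^{N+24}\le M^{2N+25}\le e^{(4N+50)\ell}\le e^{\Lambda\ell}.\qedhere
\]
\end{proof}

\begin{remark}
Randomness is used only to compress $\mcl{Z}$. For an explicit example, take $j=r_0=1$ and $\mcl{Z}=\{0\}$, and omit the spaces $\mcl{W}_t$. With the sine amplitudes and $M,N\ge2$, this is a channel from dimension $M+1$ to dimension at most $2M^{N+1}$. It sends a pure state and the maximally mixed state on its orthogonal complement to the same output. Yet the proof above shows that it retains a fraction $\cos(\pi/N)-8k/M$ of every trace-norm distance in $\mcl{P}_k$.
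\end{remark}

\section{The redundancy threshold and its consequences}\label{sec:threshold}

Let $R(j,k,\eps)$ be the infimum of $q^2/(kn)$ over all $n,q$ and all $(k,\eps)$-stable channels $\Li(\F^n)\to\Li(\F^q)$ that are not strictly $\mcl{P}_j$-phase retrievable.

\begin{theorem}\label{thm:threshold}
As $\eps\to0$, uniformly in $1\le j\le k$,
\[
\log R(j,k,\eps)=\Big(\frac{\pi}{\sqrt2}+o(1)\Big)\,\eps^{-1/2}\log\frac{k}{j\eps}.
\]
The same formula holds if the infimum is taken over positive trace preserving super operators.
\end{theorem}

\begin{proof}
For the lower bound, apply Theorem \ref{thm:lower} with $\Lambda=\theta/\sqrt{2\eps}$ and let $\theta$ increase to $\pi$. For the upper bound, apply Theorem \ref{thm:upper}(a) and let $\theta$ decrease to $\pi$.
\end{proof}

For $j=k$, the leading term does not depend on the rank. For $j=1$, the same expression also governs the output dimension.

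\begin{corollary}\label{cor:dimension}
Let $q(k,\eps)$ be the least output dimension of a $(k,\eps)$-stable channel, with any input dimension, that is not strictly $\mcl{P}_1$-phase retrievable. As $\eps\to0$, uniformly in $k$,
\[
\log q(k,\eps)=\Big(\frac{\pi}{\sqrt2}+o(1)\Big)\,\eps^{-1/2}\log\frac k\eps.
\]
\end{corollary}

\begin{proof}
The lower bound follows from the term $q/k$ in Theorem \ref{thm:lower}. For the upper bound, use the channel from the proof of Theorem \ref{thm:upper}(a) with $j=1$ and $n=2kM^N$, where $M,N$ are as in \eqref{eqn:parameters}. Since $k\le M$, Proposition \ref{prop:ladder}(a) gives $q\le9(N+1)M^{N+13}$.
\end{proof}

At the other extreme, the output dimension of order $\sqrt{kn}$ in \cite[Thm. 6.7]{CDI26} is compatible with dimension-free stability among all states. In this regime, that stability follows automatically from \eqref{eqn:stable}.

\begin{corollary}\label{cor:compress}
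There are absolute constants $\eps_0,c>0$ such that the following holds for $0<\eps\le\eps_0$ and $k\le n$. There is a $(k,\eps)$-stable channel $\Li(\F^n)\to\Li(\F^q)$ with $q\le\eps^{-13}\sqrt{kn}$. Moreover, every positive, trace preserving, $(k,\eps)$-stable super operator with this bound on $q$ satisfies $\gamma_k(\Phi)\ge c$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:compress} with $\delta=(\eps/8)^2$, $d=n$, $m=2k$, $r=\lceil\sqrt{n/k}\rceil$ and $p=\lceil2kr\delta^{-6}\rceil$. For small $\eps_0$ we have $p\le6(8/\eps)^{12}\sqrt{kn}\le\eps^{-13}\sqrt{kn}$. Let $\Delta$ be Hermitian, with rank at most $2k$ and $\n{\Delta}_1=1$, and take the isometry $J$ for $\tau=|\Delta|$. By \eqref{eqn:perturb}, $G(\Delta\otimes\omega)G^*$ is within $8\sqrt\delta=\eps$ of $J(\Delta\otimes\omega)J^*$, which has trace norm one. So the channel $X\mapsto G(X\otimes\omega)G^*$ is $(k,\eps)$-stable. The second assertion is Theorem \ref{thm:lower} with $j=k$, $\theta=1$ and $\Lambda=26$.
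\end{proof}

We finish with quantum identification. Following \cite{HW12}, a channel $\Phi$ is an \emph{$\eta$-quantum-ID code} if for every unit vector $x$ there is an operator $0\le E_x\le\one$ such that
\[
\big|\Tr(E_x\Phi(yy^*))-|\pair{x}{y}|^2\big|\le\eta\qquad\text{for all unit vectors }y.
\]
Every channel achieves $\eta=1/2$ with $E_x=\one/2$. A complementary channel $\Phi^c$ is \emph{$\delta$-forgetful} if $\frac12\n{\Phi^c(xx^*-yy^*)}_1\le\delta$ for all unit vectors $x,y$. By \cite[Thm. 7]{HW12}, if $\Phi^c$ is $\delta$-forgetful and the nonzero eigenvalues of all the states $\Phi(xx^*)$ lie in $[\mu,\lambda]$, then $\Phi$ is an $\eta$-quantum-ID code with $\eta=7\delta^{1/8}\sqrt{\lambda/\mu}$. Without the eigenvalue condition, no nontrivial bound on $\eta$ in terms of $\delta$ alone is possible.

\begin{corollary}\label{cor:HW}
For every $\delta>0$ there is a channel whose complementary channel is $\delta$-forgetful, and which is not an $\eta$-quantum-ID code for any $\eta<1/2$.
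\end{corollary}

\begin{proof}
Take $\Phi$ from Theorem \ref{thm:upper}(a) with $j=k=1$ and a small $\eps\le\delta^2/2$. A Stinespring representation assigns to each vector $x$ a matrix $A_x$ such that $\Phi(xy^*)=A_xA_y^*$, and such that $\Phi^c(xx^*)$ is the transpose of $A_x^*A_x$.

Let $x,y$ be unit vectors, with phases chosen so that $\pair{x}{y}$ is real. Then $x+y\perp x-y$, so
\[
xy^*+yx^*=\tfrac12(x+y)(x+y)^*-\tfrac12(x-y)(x-y)^*
\]
is a difference of two elements of $\mcl{P}_1$ and has trace norm $2$. The fidelity of $\Phi^c(xx^*)$ and $\Phi^c(yy^*)$ is therefore
\[
\n{\,|A_x|\,|A_y|\,}_1=\n{A_xA_y^*}_1\ge\tfrac12\n{\Phi(xy^*+yx^*)}_1\ge1-\eps.
\]
By the Fuchs--van de Graaf inequality \cite[Thm. 3.33]{Wat18}, $\Phi^c$ is $\sqrt{2\eps}$-forgetful.

On the other hand, $\Phi(xx^*)=\Phi(\sigma)$ for some unit vector $x$ and some state $\sigma$ supported on $x^\perp$. If $\Phi$ is an $\eta$-quantum-ID code, then
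\[
1-\eta\le\Tr(E_x\Phi(xx^*))=\Tr(E_x\Phi(\sigma))\le\eta,
\]
and so $\eta\ge1/2$.
\end{proof}

\section*{Generative AI disclosure}

This paper, including its proofs, was produced by an AI system.

\begin{thebibliography}{CHST14}

\bibitem[AS17]{AS17} G. Aubrun and S. J. Szarek, \emph{Alice and Bob meet Banach}, Mathematical Surveys and Monographs, vol. 223, Amer. Math. Soc., 2017.

\bibitem[BDK16]{BDK16} C. H. Baldwin, I. H. Deutsch, and A. Kalev, \emph{Strictly-complete measurements for bounded-rank quantum-state tomography}, Phys. Rev. A \textbf{93} (2016), 052105.

\bibitem[BDM99]{BDM99} V. Bu\v{z}ek, R. Derka, and S. Massar, \emph{Optimal quantum clocks}, Phys. Rev. Lett. \textbf{82} (1999), 2207--2210.

\bibitem[CDI26]{CDI26} J. A. Ch\'avez-Dom\'inguez and J. I. Isu, \emph{Phase retrievability of super operators and measurements}, arXiv:2607.26474 (2026).

\bibitem[CHST14]{CHST14} C. Carmeli, T. Heinosaari, J. Schultz, and A. Toigo, \emph{Tasks and premises in quantum state determination}, J. Phys. A \textbf{47} (2014), 075302.

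\bibitem[HL26]{HL26} D. Han and K. Liu, \emph{Frame phase retrievability and state distinguishability of quantum channels}, arXiv:2608.30006 (2026).

\bibitem[HMS10]{HMS10} A. W. Harrow, A. Montanaro, and A. J. Short, \emph{Limitations on quantum dimensionality reduction}, arXiv:1012.2262 (2010).

\bibitem[HMW13]{HMW13} T. Heinosaari, L. Mazzarella, and M. M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. \textbf{318} (2013), 355--374.

\bibitem[Hoe48]{Hoe48} W. Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist. \textbf{19} (1948), 293--325.

\bibitem[HP20]{HP20} P. Hayden and G. Penington, \emph{Approximate quantum error correction revisited: introducing the alpha-bit}, Comm. Math. Phys. \textbf{374} (2020), 369--432.

\bibitem[HW12]{HW12} P. Hayden and A. Winter, \emph{Weak decoupling duality and quantum identification}, IEEE Trans. Inform. Theory \textbf{58} (2012), 4914--4929; arXiv:1003.4994.

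\bibitem[Jak70]{Jak70} V. A. Jakubovi\v{c}, \emph{Factorization of symmetric matrix polynomials}, Dokl. Akad. Nauk SSSR \textbf{194} (1970), 532--535.

\bibitem[KKD15]{KKD15} A. Kalev, R. L. Kosut, and I. H. Deutsch, \emph{Quantum tomography protocols with positivity are compressed sensing protocols}, npj Quantum Inf. \textbf{1} (2015), 15018.

\bibitem[LHN26]{LHN26} K. Liu, D. Han, and O. Nour, \emph{Enhancing phase retrievability of quantum channels via interferometric coupling}, arXiv:2604.24363 (2026).

\bibitem[LTW13]{LTW13} D. Leung, B. Toner, and J. Watrous, \emph{Coherent state exchange in multi-prover quantum interactive proof systems}, Chic. J. Theoret. Comput. Sci. (2013), Article 11.

\bibitem[NS09]{NS09} M. Nussbaum and A. Szko{\l}a, \emph{The Chernoff lower bound for symmetric quantum hypothesis testing}, Ann. Statist. \textbf{37} (2009), 1040--1057.

\bibitem[RFP10]{RFP10} B. Recht, M. Fazel, and P. A. Parrilo, \emph{Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization}, SIAM Rev. \textbf{52} (2010), 471--501.

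\bibitem[RR85]{RR85} M. Rosenblum and J. Rovnyak, \emph{Hardy classes and operator theory}, Oxford University Press, 1985.

\bibitem[vDH03]{vDH03} W. van Dam and P. Hayden, \emph{Universal entanglement transformations without communication}, Phys. Rev. A \textbf{67} (2003), 060302.

\bibitem[Ver18]{Ver18} R. Vershynin, \emph{High-dimensional probability}, Cambridge University Press, 2018.

\bibitem[Wat18]{Wat18} J. Watrous, \emph{The theory of quantum information}, Cambridge University Press, 2018.

\bibitem[Win04]{Win04} A. Winter, \emph{Quantum and classical message identification via quantum channels}, Quantum Inf. Comput. \textbf{4} (2004), 563--578.

\bibitem[Win12]{Win12} A. Winter, \emph{Identification via quantum channels}, arXiv:1212.0494 (2012).

\end{thebibliography}

\end{document}
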